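\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[textheight=630pt, textwidth=468pt, centering]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nA}{\mathcal{A}}
\newcommand{\nH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{An elementary proof of low-rank matrix recovery from random tight frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rauhut and Terstiege showed that nuclear norm minimization recovers all self-adjoint $n\times n$ matrices of approximate rank $r$, stably and robustly, from $O(nr)$ rank one measurements along a random tight frame. This note gives a short proof from first principles, over the real and the complex numbers. We bound the measurements of one fixed low rank matrix from below, and pass to all matrices by changing the covariance of a Gaussian measure. No empirical process theory, covering argument or estimate of extreme singular values is needed.
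\end{abstract}

\maketitle

\section{Introduction}

A matrix of low rank can be computed by convex optimization from far fewer linear measurements than it has entries \cite{RFP}. In phase retrieval \cite{CSV} and in quantum state tomography, the measurement matrices themselves have rank one. Recovery guarantees for independent measurements of this kind were obtained in \cite{CZ,CCG} from two-sided $\ell_2/\ell_1$ estimates and covering arguments, and in \cite{KRT,KKRT}, as well as recently in \cite{HL}, from Mendelson's small ball method \cite{KM}. Rauhut and Terstiege \cite{RT} treated the dependent measurements that come from a random tight frame. The purpose of this note is to give a simpler proof of their theorem. We first describe the setting.

Let $\KK$ be $\RR$ or $\CC$, and let $\nH_n$ be the space of self-adjoint $n\times n$ matrices over $\KK$. Vectors $a_1,\ldots,a_m\in\KK^n$ define the measurement map
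\[
\nA:\nH_n\to\RR^m,\qquad \nA(Z)=(a_j^*Za_j)_{j=1}^m .
\]
An unknown $X\in\nH_n$ is observed through $b=\nA(X)+w$, where the noise satisfies $\norm{w}_{\ell_q}\leq\eta$ for some $1\leq q\leq\infty$. It is estimated by solving
\begin{equation}\label{eq:min}
\min_{Z\in\nH_n}\norm{Z}_1\quad\text{subject to}\quad\norm{\nA(Z)-b}_{\ell_q}\leq\eta .
\end{equation}
We write $\norm{Z}_1$ for the nuclear norm, $\norm{Z}_2$ for the Frobenius norm, and $|x|$ for the Euclidean norm of a vector. As in \cite{RT}, $\norm{X_{r,c}}_1$ is the sum of all but the $r$ largest singular values of $X$.

\begin{definition}
For $m\geq n$, let $M$ be uniformly distributed on the Stiefel manifold $\{M\in\KK^{m\times n}: M^*M=\id\}$, and let $u_1^*,\ldots,u_m^*$ be its rows. We call $u_1,\ldots,u_m$ a \emph{random tight frame} in $\KK^n$.
\end{definition}

We prove the following result, which is \cite[Theorem 2]{RT}.

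\begin{theorem}\label{thm:main}
There are universal constants $C_1,C_2,D_1,D_2>0$ with the following property. Let $1\leq r\leq n$ and
\[
m\geq C_1nr,
\]
and let $a_j=\sqrt m\,u_j$ for a random tight frame $u_1,\ldots,u_m$ in $\KK^n$. Then, with probability at least $1-e^{-C_2m}$, for all $X\in\nH_n$, all $1\leq q\leq\infty$ and all $w,\eta$ with $\norm{w}_{\ell_q}\leq\eta$, every minimizer $X^\sharp$ of \eqref{eq:min} with $b=\nA(X)+w$ satisfies
\begin{equation}\label{eq:error}
\norm{X-X^\sharp}_2\leq\frac{D_1}{\sqrt r}\norm{X_{r,c}}_1+D_2\frac{\eta}{m^{1/q}} .
\end{equation}
\end{theorem}

Here the frame and the matrices are taken over the same field. The wording of \cite{RT} combines real frames with complex Hermitian matrices, which cannot be taken literally (see Remark~\ref{rem:field}). Theorem~\ref{thm:main} covers both consistent readings.

The proof in \cite{RT} transfers a null space property from Gaussian vectors to the frame, by means of a conjugation lemma and tail bounds for the extreme eigenvalues of a Wishart matrix. The main work lies in the Gaussian case, which is quoted from \cite{KKRT}. That case rests on the small ball method (hence on symmetrization, contraction and the bounded differences inequality), a Paley--Zygmund estimate for quadratic forms, and an operator norm bound for a sum of random matrices. The proof below uses none of these. Its probabilistic tools are the inequalities of Markov and Jensen and explicit Gaussian integrals.

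Several of its ideas have been used elsewhere. The coupling of the frame with a Gaussian matrix is the one in \cite{RT}, and its combination with Jensen's inequality follows Tropp \cite{Tropp}. Replacing a union bound by a Gaussian average is the PAC-Bayesian idea, as used by Audibert and Catoni \cite{AC} and by Oliveira \cite{Oliveira}. Approximating a matrix by a Gaussian sample covariance of low rank is a variant of Maurey's empirical method \cite{Pisier} known from semidefinite programming \cite{Barvinok,SYZ}; compare also the transfer principle for sparse vectors in \cite{Oliveira}. Our point is that a single Gaussian measure does both the averaging and the rank reduction, and that tightness bounds the resulting error for every frame.

\medskip

Our recovery criterion is the inequality
\begin{equation}\label{eq:key}
\norm{Z}_2\leq\frac{1}{cm}\norm{\nA(Z)}_{\ell_1}+\frac{1}{6\sqrt r}\norm{Z}_1\qquad\text{for all }Z\in\nH_n,
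\end{equation}
where $c>0$ is a constant. It implies \eqref{eq:error} by a standard argument (cf.\ \cite{RFP}), which we include. Put $Z=X^\sharp-X$ and $\sigma=\norm{X_{r,c}}_1$. Let $P$ be the orthogonal projection onto the span of $r$ orthonormal eigenvectors of $X$ whose eigenvalues are largest in modulus, and let $Q=\id-P$. Passing to the block diagonal part of a matrix does not increase its nuclear norm. Since $X$ is feasible for \eqref{eq:min},
\[
\norm{X}_1\geq\norm{X+Z}_1\geq\norm{P(X+Z)P}_1+\norm{Q(X+Z)Q}_1\geq\norm{X}_1-2\sigma-\norm{PZP}_1+\norm{QZQ}_1 .
\]
Now $Z=PZ+QZP+QZQ$, and $PZ$, $QZP$, $PZP$ have rank at most $r$. Hence
\[
\norm{Z}_1\leq\norm{PZ}_1+\norm{QZP}_1+\norm{PZP}_1+2\sigma\leq3\sqrt r\,\norm{Z}_2+2\sigma .
\]
Also $\frac1m\norm{\nA(Z)}_{\ell_1}\leq m^{-1/q}\norm{\nA(Z)}_{\ell_q}\leq2\eta\, m^{-1/q}$. Inserting both bounds into \eqref{eq:key} gives \eqref{eq:error} with $D_1=2/3$ and $D_2=4/c$.

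\medskip

\noindent{\em Proof of Theorem~\ref{thm:main}.}
Since $\frac1\pi\int_\RR(1+s^2)^{-1}ds=1$, we can fix $0<c\leq1$ with
\[
\frac1\pi\int_\RR(1+s^2)^{-5/4}\,ds\leq e^{-4c}.
\]
Put $K=\lceil(126/c)^2\rceil$, $k=Kr$ and $C_1=24K/c^2$, so that
\begin{equation}\label{eq:m}
24nk\leq c^2m .
\end{equation}
We show that \eqref{eq:key} holds with probability at least $1-e^{-cm}$.

Consider the seminorm $f(Z)=\sum_j|u_j^*Zu_j|$ on $\KK^{n\times n}$, which equals $\frac1m\norm{\nA(Z)}_{\ell_1}$ on $\nH_n$. Tightness means that $\sum_ju_ju_j^*=\id$. Together with the Cauchy--Schwarz inequality it gives, for all matrices $S$ and vectors $x,y$,
\begin{equation}\label{eq:tight}
\sum_ju_j^*Su_j=\tr S,\qquad f(xy^*)\leq|x|\,|y| .
\end{equation}
A standard Gaussian vector $g$ over $\KK$ has density proportional to $e^{-\beta|x|^2}$, where $\beta=1/2$ for $\RR$ and $\beta=1$ for $\CC$. We write $N(0,\Sigma)$ for the law of $\Sigma^{1/2}g$. If $x_1,\ldots,x_p$ are independent with this law, then the sample covariance $\widehat\Sigma=\frac1p\sum_lx_lx_l^*$ has mean $\Sigma$, and for $u,v\in\KK^n$
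\begin{equation}\label{eq:var}
\EE|u^*(\widehat\Sigma-\Sigma)v|^2\leq\frac1p\,\EE\big(|u^*x_1|^2|v^*x_1|^2\big)\leq\frac3p\,(u^*\Sigma u)(v^*\Sigma v),
\end{equation}
by Cauchy--Schwarz and because a standard Gaussian scalar has fourth absolute moment at most $3$.

\smallskip

{\em One matrix.} We claim that every fixed $Y\in\nH_n$ of rank at most $2k$ satisfies
\begin{equation}\label{eq:one}
\PP\big(f(Y)<c\norm{Y}_2\big)\leq e^{-2cm}.
\end{equation}
We may assume $\norm{Y}_2=1$. Let $Y=\sum_l\lambda_lv_lv_l^*$ be a spectral decomposition, so that $\sum_l\lambda_l^2=1$ and $\sum_l|\lambda_l|\leq\sqrt{2k}$. For a standard Gaussian vector $g$, the variables $|v_l^*g|^2$ are independent with characteristic function $(1-it/\beta)^{-\beta}$. Therefore
\[
\big|\EE e^{isg^*Yg}\big|\leq\prod_l(1+s^2\lambda_l^2)^{-1/4}\leq(1+s^2)^{-1/4}\qquad(s\in\RR),
\]
and the formula $e^{-|t|}=\frac1\pi\int_\RR e^{ist}(1+s^2)^{-1}ds$ yields $\EE e^{-|g^*Yg|}\leq e^{-4c}$.

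Let $G$ be an $m\times n$ matrix with independent standard Gaussian rows $g_j^*$. Write $G=\sqrt m\,MW$, where $W=(G^*G/m)^{1/2}$ and $M^*M=\id$. Multiplying $G$ from the left by an orthogonal (for $\KK=\CC$, unitary) matrix $U$ preserves its law, fixes $W$ and replaces $M$ by $UM$. So $M$ is uniform on the Stiefel manifold and independent of $W$, and we may take it as our frame. Then $g_j=\sqrt m\,Wu_j$, whence
\begin{equation}\label{eq:laplace}
\EE e^{-mf(WYW)}=\prod_j\EE e^{-|g_j^*Yg_j|}\leq e^{-4cm}.
\end{equation}

To remove $W$, note that $W^2$ is the sample covariance of $g_1,\ldots,g_m$. For a unit vector $v$ we thus have $\EE|Wv|^2=1$ and
\[
\EE|Wv-v|^2\leq\EE|W^2v-v|^2\leq3n/m,
\]
by $|t-1|\leq|t^2-1|$ for $t\geq0$ and by \eqref{eq:var} applied to each coordinate. Since $Wvv^*W-vv^*=(Wv-v)(Wv)^*+v(Wv-v)^*$, it follows from \eqref{eq:tight} and Cauchy--Schwarz that $\EE_Wf(Wvv^*W-vv^*)\leq2\sqrt{3n/m}$ for every $M$. Summing over the eigenvectors of $Y$ and using \eqref{eq:m}, we get
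\[
\EE_Wf(WYW)\leq f(Y)+2\sqrt{3n/m}\,\sqrt{2k}\leq f(Y)+c .
\]
Jensen's inequality and \eqref{eq:laplace} now give $\EE e^{-mf(Y)}\leq e^{-3cm}$, and Markov's inequality gives \eqref{eq:one}.

\smallskip

{\em All matrices.} For $\omega=(x_1,\ldots,x_k,y_1,\ldots,y_k)\in(\KK^n)^{2k}$ put
\[
Y_\omega=\frac1k\sum_{l=1}^k(x_lx_l^*-y_ly_l^*),\qquad\text{and let}\qquad B=\{\omega: f(Y_\omega)<c\norm{Y_\omega}_2\}.
\]
The set $B$ depends on the frame. Let $\gamma$ be the standard Gaussian measure on $(\KK^n)^{2k}$. By \eqref{eq:one} and Fubini's theorem, $\EE\gamma(B)\leq e^{-2cm}$. So with probability at least $1-e^{-cm}$ the frame satisfies
\[
\gamma(B)\leq e^{-cm}.
\]
We fix any such frame and deduce \eqref{eq:key}.

Let $Z\in\nH_n$. By homogeneity we may assume $\norm{Z}_1=n$. Split $Z=Z_+-Z_-$ into its positive and negative parts, and put
\[
\Sigma_\pm=\id+Z_\pm,\qquad S=\Sigma_++\Sigma_-,\qquad\text{so that}\qquad Z=\Sigma_+-\Sigma_-,\qquad\tr S=3n .
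\]
Let $\nu$ be the law of $\omega$ when $x_l\sim N(0,\Sigma_+)$ and $y_l\sim N(0,\Sigma_-)$, all independent. We show that under $\nu$ the point $\omega$ is likely to lie outside $B$, and $Y_\omega$ is likely to be close to $Z$.

The density of $N(0,\Sigma_\pm)$ with respect to $N(0,\id)$ is $(\det\Sigma_\pm)^{-\beta}\exp(\beta|x|^2-\beta x^*\Sigma_\pm^{-1}x)$, which is at most $e^{|x|^2}$ because $\det\Sigma_\pm\geq1$. Thus $d\nu/d\gamma\leq e^{|\omega|^2}$. Moreover $\EE_\nu|\omega|^2=k\tr S=3nk$, and $cm\geq24nk$ by \eqref{eq:m}. Hence
\begin{equation}\label{eq:nuB}
\nu(B)\leq\nu\big(|\omega|^2>12nk\big)+e^{12nk}\gamma(B)\leq\tfrac14+e^{-12nk}<\tfrac12 .
\end{equation}

Under $\nu$, the matrix $Y_\omega-Z$ is a difference of two independent centered sample covariances, so \eqref{eq:var} gives
\[
\EE_\nu|u^*(Y_\omega-Z)v|^2\leq\frac3k\,(u^*Su)(v^*Sv).
\]
Summing over all pairs $u,v$ of standard basis vectors shows $\EE_\nu\norm{Y_\omega-Z}_2\leq\sqrt{3/k}\,\tr S$. Taking $u=v=u_j$ and using \eqref{eq:tight} shows $\EE_\nu f(Y_\omega-Z)\leq\sqrt{3/k}\,\sum_ju_j^*Su_j=\sqrt{3/k}\,\tr S$. Therefore
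\[
\Delta(\omega)=\norm{Y_\omega-Z}_2+f(Y_\omega-Z)
\]
has mean at most $6\sqrt3\,n/\sqrt k$, and $\nu(\Delta>21n/\sqrt k)<1/2$ by Markov's inequality. In view of \eqref{eq:nuB}, there is an $\omega\notin B$ with $\Delta(\omega)\leq21n/\sqrt k$. For this $\omega$,
\[
c\norm{Z}_2\leq c\norm{Y_\omega}_2+\norm{Y_\omega-Z}_2\leq f(Y_\omega)+\norm{Y_\omega-Z}_2\leq f(Z)+\Delta(\omega)\leq f(Z)+\frac{21}{\sqrt k}\norm{Z}_1 .
\]
Since $21/\sqrt k\leq c/(6\sqrt r)$, this proves \eqref{eq:key}, and the theorem follows with $C_2=c$. \hfill$\square$

\begin{remark}\label{rem:field}
A real frame cannot recover complex Hermitian matrices when $n\geq2$, because of the familiar conjugation ambiguity (see e.g.\ \cite[Remark 2]{HL}). Take $X=xx^*$ with $x=(1,i,0,\ldots,0)^T$ and $\eta=0$. For real $a_j$ we have $\nA(\overline X)=\nA(X)$. By \eqref{eq:tight}, every feasible $Z$ satisfies $\norm{Z}_1\geq\tr Z=\tr X=\norm{\overline X}_1$. So $\overline X\neq X$ is a minimizer, although the right-hand side of \eqref{eq:error} vanishes. This is why Theorem~\ref{thm:main} uses one field throughout.
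\end{remark}

\end{document}
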